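\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[sort]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{proposition}{\underline{Proposition}}[section]
\newtheorem{corollary}[proposition]{\underline{Corollary}}
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Err}{\mathcal E_T}
\newcommand{\W}{\mathcal W}
\newcommand{\tg}{\widetilde\nabla}

\begin{document}
\title{Stale Memory in Non-Coherent Over-the-Air Federated Learning: Exact Rates and a Learning-Rate Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-coherent over-the-air federated learning (NCAirFL), a device transmits the entries of its update whose signs agree with a random dither, and keeps the rest in an error-feedback memory. If a fraction $r$ of the devices participates in each round, this memory is about $1/r$ rounds old when it is used, and the known convergence bound diverges as $r\to0$.
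In this paper, we determine the actual cost of this staleness. It is governed by the dither bias $\delta=|p-1/2|$, where $p$ is the probability of a positive dither. With the best constant learning rate, the worst-case average squared gradient norm over $T$ rounds is $\Theta(T^{-1/2}+\min\{\delta^2,(\delta/(rT))^{2/3}\})$. Hence a fair dither makes staleness free, however large the population.
If the sample losses are smooth, the rate improves to $\Theta(T^{-1/2}+\min\{\delta^2,\delta/(rT)\})$, and the cost has a threshold. Below a learning rate of order $r/\delta$, stale memory causes only a transient. Above it, the memory can drive the model away from the minimizer of a convex global loss and sustain an error of order $\delta^2$ for all time.
The first upper bound extends to other compressors, and gives error feedback with random-$k$ or randomly rotated top-$k$ sparsification a guarantee that is uniform in the population size.
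\end{abstract}

\section{Introduction}

Federated learning (FL) at the wireless edge typically draws a small set of active devices from a large population in every round \cite{mcmahan}. Over-the-air aggregation lets the active devices share one channel, and non-coherent detection lets them do so without instantaneous channel state information \cite{michelusi}. An energy detector, however, can add only nonnegative numbers. The NCAirFL protocol of Wen \emph{et al.} \cite{wen,wenicc} therefore multiplies each update by shared random signs, each positive with probability $p$, transmits the positive part, and stores the remainder for later transmission.

An inactive device keeps its memory unchanged. With participation ratio $r$, the stored entries thus refer to a model that is about $1/r$ rounds old. The analysis in \cite{wen} accounts for the memory through a term of order $\eta^2/r^2$, where $\eta$ is the learning rate. After optimizing $\eta$, that bound has order $T^{-1/2}+(rT)^{-2/3}$. The second term dominates until $T$ is of order $r^{-4}$, which is $10^8$ at one percent participation. The dither probability enters only through the contraction parameter $\min(p,1-p)$, so that $p=0.5$ and $p=0.51$ receive almost the same guarantee.

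This paper asks whether NCAirFL really pays for stale memory, and what sets the price. We find that the contraction parameter does not answer this question. For $p=1/2$, the number of rounds needed to reach a given accuracy is bounded independently of $r$. For any other $p$ in the range we consider, and a small enough target error, the worst-case number of rounds grows linearly in $1/r$.

\subsection{Related Works}
Error feedback is commonly analyzed through a virtual model that includes the untransmitted memory \cite{stich,karimireddy}. Under partial participation, the virtual model contains the memories of all idle devices, and its distance from the real model grows like $1/r$. Li and Li \cite{lili} initiated the study of this setting and attributed a slow-down factor $r^{-1/2}$ in their bound to stale error compensation. The guarantees for step-ahead error feedback \cite{sapef} and for EF21 \cite{ef21} also depend on $r$. The tight analyses in \cite{thomsen} describe the compressor by its contraction parameter. Staleness can be avoided by discarding the memory in favor of an unbiased scheme, either digital \cite{horvath} or non-coherent \cite{michelusi,reed,dahl}. For protocols that keep the memory of idle devices, we know of no earlier bound that vanishes with $T$ uniformly in $r$.

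Our proofs draw on several existing ideas. That delays act as momentum was observed in \cite{mitliagkas}, and for FL in \cite{yang}. Comparing a Markov chain with its version at a frozen parameter is classical in stochastic approximation \cite{bmp}, and is applied to error-feedback memory in \cite{decayed}. Indefinite quadratic forms were used by Smith \cite{smith} to establish oscillations. The $\ell_1$ comparison in Appendix~\ref{app:converse} is an instance of the principle of Crandall and Tartar \cite{ct}, and lower bounds of order $T^{-1/2}$ for plain SGD appear in \cite{drori}.

\subsection{Contributions}
We study NCAirFL with uniform device selection, without modifying the protocol. Let $\delta=|p-1/2|$, and normalize the problem constants to one.
\begin{enumerate}
\item We replace the term $\eta^2/r^2$ of \cite{wen} by $\delta^2\min\{1,\eta^2/r^2\}$, and prove that the resulting bound is tight for every learning rate. The upper bound extends to any contractive compressor, with $\delta$ measuring how far its mean is from linear.
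\item For smooth sample losses and $\delta\eta\le c_0r$, we show that this term is replaced by a transient of order $\delta^2/(rT)$.
\item For $\delta\eta\ge2r$, we prove an error floor of order $\delta^2$, even with exact gradients. This locates the threshold up to a constant factor.
\item We deduce the exact order of the optimally tuned rate, jointly in $\delta$, $r$, and $T$, for both problem classes.
\end{enumerate}

\section{System Model}
In this section, we recall NCAirFL from \cite{wen}. Absolute values, maxima, and minima of vectors are entry-wise. The letters $c$ and $C$ denote positive absolute constants whose values may change, and any further dependence is shown by a subscript.

\subsection{Learning Protocol}
A server and $n$ devices minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. In round $t$, the active set $\I_t$ is a uniformly random subset of size $s=rn$, independent of all other randomness. Device $i$ takes $Q$ SGD steps with learning rate $\eta$ from the global model $\theta_t$, and the resulting change is its innovation $\Delta_{i,t}$. For the analysis, we define $\Delta_{i,t}$ for inactive devices as well. We write $\alpha=\eta Q$.

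All devices share a fresh dither $\phi_t\in\{\pm1\}^d$, whose entries are independent and equal to $+1$ with probability $p$. Starting from $m_{i,0}=0$, device $i$ forms
\begin{equation}\label{eq:protocol}
z_{i,t}=m_{i,t}+\Delta_{i,t},\qquad g_{i,t}=\max(\phi_t\odot z_{i,t},0),\qquad \mathcal C(z_{i,t})=\phi_t\odot g_{i,t}.
\end{equation}
With the residual $\mathcal R(z)=z-\mathcal C(z)$, the memory becomes $m_{i,t+1}=\mathcal R(z_{i,t})$ if $i\in\I_t$, and $m_{i,t+1}=m_{i,t}$ otherwise.

We take $p\in[1/4,3/4]$, so that all dithers considered have comparable contraction parameters. The reflection $\theta\mapsto-\theta$ exchanges $p$ and $1-p$. We may therefore assume that $p=1/2+\delta$ with $0\le\delta\le1/4$.

\subsection{Communication Model}
After compensation of large-scale fading, the signal on subcarrier $j$ and the global update are
\begin{equation}
y_{t,j}=\sqrt{\rho_t/\eta}\sum_{i\in\I_t}h_{i,t,j}\sqrt{g_{i,t,j}}+n_{t,j},\qquad
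\theta_{t+1,j}=\theta_{t,j}+\frac{\eta\phi_{t,j}}{s\rho_t}\left(|y_{t,j}|^2-\sigma^2\right).
\end{equation}
The noise is $\mathcal{CN}(0,\sigma^2)$. The fading coefficients are proper, have zero mean and unit variance, satisfy $\E(|h|^2-1)^2=M_h$, and are independent across devices and rounds. Equivalently,
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\frac1s\sum_{i\in\I_t}\mathcal C(z_{i,t})+e_t,
\end{equation}
where $e_t$ has zero mean given the past and the transmitted signals. Put $S_t=\frac1s\sum_{i\in\I_t}g_{i,t}$ and $\varpi_t=\eta\sigma^2/(s\rho_t)$. Under Rayleigh fading,
\begin{equation}\label{eq:rayleigh}
e_{t,j}=\phi_{t,j}(S_{t,j}+\varpi_t)(W_{t,j}-1),
\end{equation}
where $W_{t,j}$ is a unit exponential variable independent of the past and of the transmitted signals.

Let $\rho_{\min}$ be the smallest average received SNR of a device at full power, and let $G$ be the gradient bound in Assumption~\ref{as:moment} below. We allow any power scaling $\rho_t$ that is a function of $\I_0,\dots,\I_t$ and satisfies
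\begin{equation}\label{eq:power}
\rho_t\ge\frac{\sqrt d\,\sigma^2\rho_{\min}}{12QG},\qquad\text{that is,}\qquad \varpi_t\le\frac{12\alpha G}{\sqrt d\,s\rho_{\min}}.
\end{equation}
This includes the largest feasible scaling used in \cite{wen}; see \cite[App.~B]{wen}, where $\tilde G\le12QG$ for our range of $p$.

\section{Memory Dynamics of NCAirFL}
In this section, we separate the linear part of the memory dynamics from the part caused by the dither bias. For fixed $z$, averaging \eqref{eq:protocol} over the dither gives
\begin{equation}\label{eq:mean}
\E\,\mathcal C(z)=\tfrac12z+\delta|z|,\qquad \E\,|\mathcal R(z)|=\tfrac12|z|-\delta z.
\end{equation}
Let $\F_t$ be the history before round $t$, which does not include $\I_t$. Write $\nabla_t=\nabla f(\theta_t)$, and define the pooled memory, the mean local direction, and the rectification drift by
\begin{equation}
\mu_t=\frac1s\sum_{i=1}^nm_{i,t},\qquad
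\tg_t=-\frac1{\alpha n}\sum_{i=1}^n\E[\Delta_{i,t}\mid\F_t],\qquad
w_t=\frac\delta n\sum_{i=1}^n\E\big[|z_{i,t}|\mid\F_t\big].
\end{equation}
We have $\frac1n\sum_i\E[z_{i,t}\mid\F_t]=r\mu_t-\alpha\tg_t$ and $\mu_{t+1}-\mu_t=\frac1s\sum_{i\in\I_t}(\Delta_{i,t}-\mathcal C(z_{i,t}))$. Hence \eqref{eq:update} and \eqref{eq:mean} yield the exact recursion
\begin{equation}\label{eq:recursion}
\begin{aligned}
\theta_{t+1}&=\theta_t+\tfrac r2\mu_t-\tfrac\alpha2\tg_t+w_t+\xi_t,\\
\mu_{t+1}&=(1-\tfrac r2)\mu_t-\tfrac\alpha2\tg_t-w_t+\zeta_t,
\end{aligned}
\end{equation}
where $\xi_t$ and $\zeta_t$ have zero mean given $\F_t$.

For a fair dither, $w_t=0$, and \eqref{eq:recursion} is a noisy quasi-hyperbolic momentum method \cite{qhm}. Half of each gradient step is applied at once, and the other half is released slowly. The immediate half provides enough damping however slow the release is. For a biased dither, the drift $w_t$ depends on the magnitudes of the local updates, which need not vanish at a stationary point. The memory cancels a constant drift within about $1/r$ rounds, so a lasting error requires a drift that keeps changing.

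\section{Convergence Analysis}
In this section, we bound $\Err=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta_t)\|^2$. For a random sequence $X$, we write $\|X\|_T^2=\frac1T\sum_{t=0}^{T-1}\E\|X_t\|^2$, so that $\Err=\|\nabla\|_T^2$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_i$ is $L$-smooth, and $F=f(\theta_0)-\inf f$ is finite.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:moment}
At every query point, and given the past, the stochastic gradient of device $i$ is unbiased for $\nabla f_i$ and has second moment at most $G^2$.
\end{assumption}

These assumptions imply $\|\nabla f\|\le G$, as well as the variance and heterogeneity conditions of \cite{wen}. The next assumption is used only where it is stated. For exact gradients, it adds nothing to Assumption~\ref{as:smooth}.

\begin{assumption}[Smooth sample losses]\label{as:sample}
Each stochastic gradient is the average gradient of $L$-smooth sample losses over an independent mini-batch, whose law depends only on the device.
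\end{assumption}

We first bound the memory and the noise in \eqref{eq:recursion}. The channel enters through $\nu=\max(1,M_h)\,(1+(s\rho_{\min})^{-2})$.

\begin{lemma}[Second moments]\label{lem:moments}
Under Assumptions~\ref{as:smooth} and~\ref{as:moment}, for all $i$ and $t$,
\[
\E\|z_{i,t}\|^2\le64\alpha^2G^2,\qquad \E\|\tg_t-\nabla_t\|^2\le\alpha^2L^2G^2,\qquad \E\|\xi_t\|^2+\E\|\zeta_t\|^2\le C\nu\alpha^2G^2.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:moments}.
\end{IEEEproof}

The next lemma distinguishes a disturbance $a_t$ that is recorded in the memory from a disturbance $b_t$ that is not. In the absence of both, its bound does not involve $r$.

\begin{lemma}[Perturbed recursion]\label{lem:perturbed}
Let $f$ be $L$-smooth with $\|\nabla f\|\le G$. Let $\omega\in(0,1)$, $\gamma=\omega r$, $\mu_0=0$, and
\begin{equation}\label{eq:general}
\begin{aligned}
\theta_{t+1}&=\theta_t+\gamma\mu_t-\omega\alpha\tg_t+a_t+b_t+\xi_t,\\
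\mu_{t+1}&=(1-\gamma)\mu_t-(1-\omega)\alpha\tg_t-a_t+\zeta_t.
\end{aligned}
\end{equation}
Here $a_t,b_t,\tg_t$ are $\F_t$-measurable and square integrable, $\E\|\tg_t-\nabla_t\|^2\le\alpha^2L^2G^2$, and $\xi_t,\zeta_t$ are martingale differences with second moments at most $\alpha^2\Sigma^2$. Then
\begin{equation}\label{eq:perturbed}
\Err\le C_\omega\left[\frac F{\alpha T}+\alpha L\Sigma^2+\alpha^2L^2G^2+\frac{\|b\|_T^2}{\alpha^2}+\min\Big\{1,\frac{\alpha^2L^2}{r^2}\Big\}\frac{\|a\|_T^2}{\alpha^2}\right].
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:perturbed}.
\end{IEEEproof}

\begin{proposition}[Convergence]\label{prop:general}
Under Assumptions~\ref{as:smooth} and~\ref{as:moment}, for every $\eta>0$, NCAirFL satisfies
\begin{equation}\label{eq:main}
\Err\le C\bigg[\underbrace{\frac F{\eta QT}}_{\text{Initialization}}+\underbrace{\eta QL\nu G^2}_{\text{Noise}}+\underbrace{\delta^2G^2\min\Big\{1,\frac{\eta^2Q^2L^2}{r^2}\Big\}}_{\text{Stale memory}}\bigg].
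\end{equation}
\end{proposition}
\begin{IEEEproof}
If $\alpha L>1$, use $\Err\le G^2$. Otherwise, apply Lemma~\ref{lem:perturbed} to \eqref{eq:recursion} with $\omega=1/2$, $a=w$, and $b=0$. By Lemma~\ref{lem:moments}, $\|w\|_T\le8\delta\alpha G$, and we may take $\Sigma^2=C\nu G^2$.
\end{IEEEproof}

The last term in \eqref{eq:main} improves on the contraction error in \cite{wen} in two ways: it carries the factor $\delta^2$, and it stays bounded as $r\to0$. For $p=1/2$, tuning $\eta$ gives $\Err\le CG\sqrt{\nu LF/T}$ for all $n$ and $T$. This includes populations so large that most devices are never selected twice.

With smooth sample losses, the drift can change appreciably only when the model moves. At a small learning rate, this feedback is too weak to sustain itself.

\begin{proposition}[Convergence below the threshold]\label{prop:smooth}
There is an absolute constant $c_0>0$ such that, under Assumptions~\ref{as:smooth}--\ref{as:sample} and for $\delta\eta QL\le c_0r$,
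\begin{equation}\label{eq:smooth}
\Err\le C\bigg[\underbrace{\frac F{\eta QT}}_{\text{Initialization}}+\underbrace{\eta QL\nu G^2}_{\text{Noise}}+\underbrace{\frac{\delta^2G^2}{rT}}_{\text{Memory transient}}\bigg].
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:smooth}.
\end{IEEEproof}

The proof of Proposition~\ref{prop:general} uses the form of $\mathcal C$ only through its mean and its contraction property. It therefore applies to digital error feedback as well.

\begin{corollary}[Other compressors]\label{cor:other}
Let Assumptions~\ref{as:smooth} and~\ref{as:moment} hold, and set $e_t=0$. Replace $\mathcal C$ by a random map such that, for some $\lambda,\omega\in(0,1)$ and all $z$,
\[
\E\|z-\mathcal C(z)\|^2\le(1-\lambda)\|z\|^2,\qquad \|\E\,\mathcal C(z)-\omega z\|\le\delta\|z\|.
\]
Suppose that the map is drawn afresh for each device and round, and that the innovations are independent across devices given $\F_t$. Then
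\[
\Err\le C_{\lambda,\omega}\left[\frac F{\alpha T}+\frac{\alpha LG^2}s+\alpha^2L^2G^2+\delta^2G^2\min\Big\{1,\frac{\alpha^2L^2}{r^2}\Big\}\right].
\]
\end{corollary}
\begin{IEEEproof}
The induction in Appendix~\ref{app:moments} gives $\E\|z_{i,t}\|^2\le C_\lambda\alpha^2G^2$. The derivation of \eqref{eq:recursion} gives \eqref{eq:general} with $b=0$ and $a_t=\frac1n\sum_i\E[\mathcal C(z_{i,t})-\omega z_{i,t}\mid\F_t]$, so $\|a\|_T\le C_\lambda\delta\alpha G$. The average of independent vectors $X_i$ over a uniform $s$-subset has variance at most $\frac1{sn}\sum_i\E\|X_i\|^2$. Hence Lemma~\ref{lem:perturbed} applies with $\Sigma^2=C_\lambda G^2/s$.
\end{IEEEproof}

Unscaled random-$k$ sparsification has $\delta=0$. By rotational symmetry and homogeneity, so does top-$k$ sparsification in a uniformly random orthonormal basis. For both, the corollary gives the rate $\mathcal O((sT)^{-1/2}+T^{-2/3})$ uniformly in $n$. Under Assumption~\ref{as:moment}, the slow-down factor of \cite{lili} is therefore absent from every term.

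\section{Converse Bounds and Optimization of the Learning Rate}
In this section, we show that Propositions~\ref{prop:general} and~\ref{prop:smooth} are tight, and then optimize $\eta$. We assume Rayleigh fading, $s\rho_{\min}\ge1$, even $n$, $T\ge2$, and $Q=1$, and we normalize $L=G=1$. Let $\W_0(\eta)$ be the supremum of $\Err$ over all problems with $F\le1$ that satisfy Assumptions~\ref{as:smooth} and~\ref{as:moment}. Let $\W_1(\eta)\le\W_0(\eta)$ be the supremum over those that also satisfy Assumption~\ref{as:sample}. All of our examples have $d=1$.

\subsection{Converse Bounds}

\begin{proposition}[Persistent error above the threshold]\label{prop:osc}
There are absolute constants $c_1,C_1>0$ with the following property. If $\delta\eta\ge2r$ and $r\le c_1\delta^2$, there is a problem satisfying Assumptions~\ref{as:smooth}--\ref{as:sample}, with exact gradients and a convex global loss minimized at $\theta_0$, such that
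\[
\Err\ge c_1\delta^2\qquad\text{for all }T\ge C_1/r.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:osc}.
\end{IEEEproof}

In the example, the disagreement between devices increases with $\theta$. The drift $w_t$ then acts as negative damping, while the memory supplies a delayed restoring force, much as in a van der Pol oscillator. The resulting error can be arbitrarily larger than the noise term, as is seen by taking $\eta=2r/\delta$ and $r\to0$.

\begin{proposition}[Worst-case error]\label{prop:converse}
For every $\eta>0$,
\begin{align}
\W_1(\eta)&\ge c\min\Big\{1,\frac1{\eta T}+\eta\Big\},\label{eq:lb1}\\
\W_0(\eta)&\ge c\,\delta^2\min\{1,\eta^2/r^2\},\label{eq:lb2}\\
\W_1(\eta)&\ge c\,\delta^2\qquad\text{if }\delta\eta\ge2r.\label{eq:lb3}
\end{align}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

Thus \eqref{eq:main}, capped at the trivial bound $1$, gives the order of $\W_0(\eta)$ for every learning rate. For smooth sample losses, $\W_1(\eta)$ has the order of the fair-dither error when $\delta\eta\le c_0r$, and it acquires the full additional term $\delta^2$ when $\delta\eta\ge2r$.

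\subsection{Optimal Learning Rate}

\begin{proposition}[Exact rates]\label{prop:exact}
Up to absolute constant factors,
\begin{equation}\label{eq:exact}
\begin{aligned}
\inf_{\eta>0}\W_0(\eta)&\asymp\frac1{\sqrt T}+\min\Big\{\delta^2,\Big(\frac\delta{rT}\Big)^{2/3}\Big\},\\
\inf_{\eta>0}\W_1(\eta)&\asymp\frac1{\sqrt T}+\min\Big\{\delta^2,\frac\delta{rT}\Big\}.
\end{aligned}
\end{equation}
\end{proposition}
\begin{IEEEproof}
With $\eta=T^{-1/2}$, \eqref{eq:main} gives $C(T^{-1/2}+\delta^2)$ for both classes. The other two upper bounds follow from \eqref{eq:main} with $\eta=\min\{T^{-1/2},(r^2/(\delta^2T))^{1/3}\}$ and from \eqref{eq:smooth} with $\eta=\min\{T^{-1/2},c_0r/\delta\}$.

Conversely, \eqref{eq:lb1} gives $cT^{-1/2}$ for every $\eta$. If $\eta\ge r$, then \eqref{eq:lb2} gives $\W_0\ge c\delta^2$. If $\eta<r$, we combine \eqref{eq:lb1} and \eqref{eq:lb2} with $1/(\eta T)+\delta^2\eta^2/r^2\ge(\delta/(rT))^{2/3}$. For $\W_1$, either \eqref{eq:lb3} applies, or $1/(\eta T)>\delta/(2rT)$ and \eqref{eq:lb1} suffices.
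\end{IEEEproof}

Table~\ref{tab} expresses these rates as numbers of rounds.

\begin{table}[ht]
\centering
\caption{Rounds needed to guarantee $\Err\le\epsilon$, for small $\epsilon$ (with $\epsilon\le c\delta^2$ in the last two rows)}\label{tab}
\begin{tabular}{llc}
\hline
\textbf{Result} & \textbf{Setting} & \textbf{Rounds}\\\hline
Bound of \cite{wen} & any $\delta$ & $\mathcal O(\epsilon^{-2}+r^{-1}\epsilon^{-3/2})$\\
This paper & $\delta=0$ & $\Theta(\epsilon^{-2})$\\
This paper & $\delta>0$, smooth sample losses & $\Theta(\epsilon^{-2}+\delta r^{-1}\epsilon^{-1})$\\
This paper & $\delta>0$, Assumptions~\ref{as:smooth} and~\ref{as:moment} only & $\Theta(\epsilon^{-2}+\delta r^{-1}\epsilon^{-3/2})$\\\hline
\end{tabular}
\end{table}

\begin{remark}
The converse bounds concern NCAirFL with a constant learning rate, and do not apply to all non-coherent protocols. The example for \eqref{eq:lb2} uses gradient noise whose variance changes with the round. This is allowed by Assumption~\ref{as:moment} and by the moment conditions in \cite{wen}. All other examples use exact gradients.
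\end{remark}

\section{Conclusion}
This paper determined the worst-case cost of stale memory in NCAirFL up to constant factors. The cost comes from the nonlinear part of the mean compressor, and it vanishes for a fair dither. For a biased dither and smooth sample losses, it changes from a transient to a persistent error at a learning rate of order $r/\delta$. The exact threshold constant, converse bounds for $Q>1$, and the state-dependent scheduler of \cite{wen} are not treated here.

\appendix

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
Minkowski's inequality gives $\E\|\Delta_{i,t}\|^2\le\alpha^2G^2$. The same bound holds for the distance of each local iterate from $\theta_t$, which proves the second claim by smoothness and Jensen's inequality.

Each nonzero entry of $z$ is retained with probability at most $3/4$. Since $\I_t$ is independent of $(m_{i,t},z_{i,t},\phi_t)$,
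\[
\E\|m_{i,t+1}\|^2\le(1-r)\E\|m_{i,t}\|^2+\tfrac34r\,\E\|z_{i,t}\|^2.
\]
If $\E\|m_{i,t}\|^2\le49\alpha^2G^2$, then $\E\|z_{i,t}\|^2\le64\alpha^2G^2$, and the bound on the memory carries over to round $t+1$. This proves the first claim by induction.

By independence and properness, the conditional variance of $e_{t,j}$ is
\[
(S_{t,j}+\varpi_t)^2+\frac{M_h-1}{s^2}\sum_{i\in\I_t}g_{i,t,j}^2\le\max(1,M_h)(S_{t,j}+\varpi_t)^2.
\]
Jensen's inequality gives $\E\|S_t\|^2\le64\alpha^2G^2$, so \eqref{eq:power} yields $\E\|e_t\|^2\le C\nu\alpha^2G^2$. The increments of $\theta_t$ and $\mu_t$ therefore have second moments at most $C\nu\alpha^2G^2$. So do their centered versions $\xi_t$ and $\zeta_t$.

\subsection{Proof of Lemma~\ref{lem:perturbed}}\label{app:perturbed}
Constants in this proof may depend on $\omega$. We will fix a large constant $K$. Since $\Err\le G^2$, we may assume that $\alpha L$ is smaller than any constant chosen after $K$. Put $\beta_t=\tg_t-\nabla_t$. Unrolling the second line of \eqref{eq:general}, and using Minkowski's inequality and the orthogonality of the $\zeta_t$, we obtain
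\begin{equation}\label{eq:filter}
\gamma\|\mu\|_T\le\alpha\|\tg\|_T+\|a\|_T+\sqrt\gamma\,\alpha\Sigma.
\end{equation}

\emph{Case 1: $r>K\alpha L$.} The virtual model $u_t=\theta_t+\mu_t$ satisfies $u_{t+1}=u_t-\alpha\tg_t+b_t+\xi_t+\zeta_t$ and $\|\nabla f(u_t)-\nabla_t\|\le L\|\mu_t\|$. For $\alpha L\le1/4$, smoothness and Young's inequality give
\[
\E f(u_{t+1})\le\E f(u_t)-\frac\alpha2\E\|\nabla_t\|^2+C\,\E\Big[\alpha L^2\|\mu_t\|^2+\alpha\|\beta_t\|^2+\frac{\|b_t\|^2}\alpha\Big]+2L\alpha^2\Sigma^2.
\]
We sum over $t$ and divide by $\alpha T$. By \eqref{eq:filter},
\[
L^2\|\mu\|_T^2\le C\Big[\frac{\Err+\|\beta\|_T^2}{K^2}+\frac{L^2}{r^2}\|a\|_T^2+\frac{\alpha L\Sigma^2}K\Big].
\]
For $K$ large enough, the multiple of $\Err$ is absorbed, and \eqref{eq:perturbed} follows.

\emph{Case 2: $r\le K\alpha L$.} We use the real model and the energy
\[
H_t=f(\theta_t)+\frac\gamma{2(1-\omega)\alpha}\|\mu_t\|^2.
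\]
With $v_t=\gamma\mu_t/\alpha$, the conditional mean of the first-order change of $H_t$ is
\[
\langle\nabla_t,\alpha v_t-\omega\alpha\tg_t+a_t+b_t\rangle-\frac1{1-\omega}\langle v_t,\alpha v_t+(1-\omega)\alpha\tg_t+a_t\rangle.
\]
The two terms $\alpha\langle\nabla_t,v_t\rangle$ cancel. By Young's inequality, the expression is at most
\[
-\frac{\omega\alpha}2\big(\|\nabla_t\|^2+\|v_t\|^2\big)+\frac C\alpha U_t,\qquad U_t=\|a_t\|^2+\|b_t\|^2+\alpha^2\|\beta_t\|^2.
\]
Since $\gamma/\alpha\le KL$, the expected second-order change is at most
\[
CKL\,\E\big[\alpha^2\|\nabla_t\|^2+\alpha^2\|v_t\|^2+U_t+\alpha^2\Sigma^2\big].
\]
For small $\alpha L$, its first two terms are absorbed. Summing over $t$ and using $H_0-\E H_T\le F$ gives \eqref{eq:perturbed} with the minimum replaced by $1$. That minimum is at least $K^{-2}$ in this case, which completes the proof.

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}
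We may assume $\alpha L\le1$ and, by Proposition~\ref{prop:general}, $\delta>0$. Let $\Sigma=C\sqrt\nu G\ge G$ be the noise level from Lemma~\ref{lem:moments}, and put $\chi=\delta\alpha L/r\le c_0$. Let $\Delta_i(\theta)$ be the innovation computed from the model $\theta$. For fixed mini-batches, it is Lipschitz in $\theta$ with constant $(1+\eta L)^Q-1\le2\alpha L$.

\emph{Step 1: The steady-state drift.} Let $\lambda=1-p\ge1/4$. Each entry of $\mathcal R(z)$ has the same law as the corresponding entry of a vector equal to $0$, $z$, or $\min(z,0)$ with probabilities $\lambda$, $\lambda$, and $2\delta$. In this representation, the memory is reset with a probability that does not depend on $z$. Define $B_i^0(\theta,m)=\E|m+\Delta_i(\theta)|$ and
\[
B_i^{k+1}(\theta,m)=(1-r)B_i^k(\theta,m)+r\,\E\big[\lambda B_i^k(\theta,z)+2\delta B_i^k(\theta,\min(z,0))\big],\qquad z=m+\Delta_i(\theta).
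\]
The $j$th entry of $B_i^k$ depends on $m$ only through $m_j$. Consequently,
\begin{equation}\label{eq:kernel}
B_i^{k+1}(\theta,m)+r\lambda B_i^k(\theta,0)=(1-r)B_i^k(\theta,m)+r\,\E B_i^k\big(\theta,\mathcal R(m+\Delta_i(\theta))\big).
\end{equation}
The weights in the definition of $B_i^{k+1}$ sum to $1-r\lambda$. Put $\varrho_k=(1+rk)(1-r\lambda)^k\le Ce^{-rk/5}$. By induction on $k$, the function $B_i^k$ is $(1-r\lambda)^k$-Lipschitz in $m$, is $2\alpha L\varrho_k$-Lipschitz in $\theta$, and satisfies $\|B_i^k(\theta,0)\|\le\alpha G\varrho_k$. Hence
\[
A(\theta)=\frac{r\lambda}n\sum_{i=1}^n\sum_{k\ge0}B_i^k(\theta,0)
\]
has norm at most $C\alpha G$ and is $C\alpha L$-Lipschitz.

\emph{Step 2: The tracking error.} Put $a_t=w_t-\delta A(\theta_t)$ and
\[
\Gamma_{\tau,k}(\theta)=\frac1n\sum_{i=1}^n\big[B_i^k(\theta,m_{i,\tau+1})-B_i^{k+1}(\theta,m_{i,\tau})-r\lambda B_i^k(\theta,0)\big].
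\]
By \eqref{eq:kernel}, this equals
\[
\frac1n\sum_{i\in\I_\tau}\big[B_i^k(\theta,m_{i,\tau+1})-B_i^k(\theta,m_{i,\tau})\big]
-\frac rn\sum_{i=1}^n\big[\E'B_i^k\big(\theta,\mathcal R(m_{i,\tau}+\Delta_i(\theta))\big)-B_i^k(\theta,m_{i,\tau})\big],
\]
where $\E'$ averages over fresh mini-batches and a fresh dither. Two facts follow. First, every realization of $\Gamma_{\tau,k}$ is $Cr\varrho_k\alpha L$-Lipschitz in $\theta$. Second, $\Gamma_{\tau,k}(\theta_\tau)$ is a martingale difference, with second moment at most $C(r\varrho_k\alpha G)^2$ by Lemma~\ref{lem:moments}.

Since $w_t=\frac\delta n\sum_iB_i^0(\theta_t,m_{i,t})$, telescoping gives
\[
\frac{a_t}\delta=\sum_{\tau=0}^{t-1}\Gamma_{\tau,t-1-\tau}(\theta_t)+\frac1n\sum_{i=1}^n\Big[B_i^t(\theta_t,0)-r\lambda\sum_{k\ge t}B_i^k(\theta_t,0)\Big].
\]
We replace $\theta_t$ by $\theta_\tau$ in the $\tau$th summand. The resulting martingale sum $M_t$ has $\E\|M_t\|^2\le Cr\alpha^2G^2$, and
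\begin{equation}\label{eq:a}
\|a_t\|\le\delta\|M_t\|+C\delta\alpha\Big[Ge^{-rt/5}+L\sum_{k=1}^tre^{-rk/5}\|\theta_t-\theta_{t-k}\|\Big].
\end{equation}

\emph{Step 3: Removing the steady part of the memory.} Let $\gamma=r/2$, $\bar w_0=0$, and $\bar w_{t+1}=(1-\gamma)\bar w_t+\gamma\delta A(\theta_t)$. Put $b_t=\delta A(\theta_t)-\bar w_t$. By \eqref{eq:recursion}, the pair $(\theta_t,\mu_t+\bar w_t/\gamma)$ satisfies \eqref{eq:general} with $\omega=1/2$. Moreover,
\[
b_t=\delta(1-\gamma)^tA(\theta_t)+\delta\sum_{k=1}^t\gamma(1-\gamma)^{k-1}\big(A(\theta_t)-A(\theta_{t-k})\big).
\]
Thus $b_t$ obeys \eqref{eq:a} without the term $\delta\|M_t\|$.

\emph{Step 4: Closing the loop.} Let $D$ be the $\|\cdot\|_T$-norm of the sequence $\E[\theta_{t+1}-\theta_t\mid\F_t]$, and let $J=\delta G/\sqrt{rT}$. The sequence $\theta_t-\theta_{\max(t-k,0)}$ has $\|\cdot\|_T$-norm at most $kD+\sqrt k\,\alpha\Sigma$. Therefore
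\[
\|a\|_T\le C\big(\alpha J+\chi D+\sqrt r\,\alpha\Sigma\big),\qquad
\|b\|_T\le C\big(\alpha J+\chi D+\chi\sqrt r\,\alpha\Sigma\big).
\]
On the other hand, \eqref{eq:general} and \eqref{eq:filter} give $D\le C(\alpha\|\tg\|_T+\|a\|_T+\|b\|_T+\sqrt r\,\alpha\Sigma)$. For small $c_0$, it follows that $D\le C\alpha(\|\tg\|_T+J+\sqrt r\,\Sigma)$. Inserting these bounds in \eqref{eq:perturbed}, and using $\|\tg\|_T^2\le2\Err+2\alpha^2L^2G^2$, yields
\[
\Err\le C\Big[\frac F{\alpha T}+\alpha L\Sigma^2+J^2+\chi^2\Err+\chi^2r\Sigma^2+\min\Big\{r,\frac{\alpha^2L^2}r\Big\}\Sigma^2\Big].
\]
Both $\chi^2r$ and the minimum are at most $\alpha L$. For small $c_0$, the term $\chi^2\Err$ is absorbed, which proves \eqref{eq:smooth}.

\subsection{Proof of Proposition~\ref{prop:osc}}\label{app:osc}
\emph{Step 1: The example.} Let $\varepsilon\in(0,1/4]$ be an absolute constant to be fixed below. Constants without a subscript do not depend on it. Put $\ell=\eta\delta/(5r)$, $x=\theta/\ell$, and $\bar x=\max(-1,\min(x,1))$. Let $\varsigma_i=1$ for half of the devices and $\varsigma_i=-1$ for the others. Set $\theta_0=0$ and
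\[
f_i'(\theta)=\tfrac15\big[\delta\varepsilon\bar x-\varsigma_i(3+\bar x)\big].
\]
Then $|f_i'|\le1$, and $f_i'$ has Lipschitz constant at most $2r/(\eta\delta)\le1$. The global loss has derivative $\delta\varepsilon\bar x/5$, so it is convex and minimized at $\theta_0$. It suffices to bound $\|\bar x\|_T$ below by an absolute constant.

\emph{Step 2: Mean dynamics.} We have $\varsigma_i\Delta_{i,t}\ge\eta/5$. Hence $|m_{i,t}|=\varsigma_im_{i,t}$ and $|z_{i,t}|=\varsigma_iz_{i,t}$ at all times. Let $\Lambda=1/4-\delta^2\in[3/16,1/4]$, and define
\[
v=\frac\mu\ell+\frac3\Lambda,\qquad k=\frac5{\eta n}\sum_i|m_i|+3-\frac3{2\Lambda},\qquad Y=(v,k),\qquad X=(x,v,k).
\]
In these variables,
\[
\frac1n\sum_iz_i=\frac{\eta\delta}5\Big(v-\frac3\Lambda-\varepsilon\bar x\Big),\qquad
\frac1n\sum_i|z_i|=\frac\eta5\Big(k+\frac3{2\Lambda}+\bar x\Big).
\]
Write $\dot X=r^{-1}\E[X_{t+1}-X_t\mid\F_t]$. By \eqref{eq:mean} and \eqref{eq:recursion},
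\begin{equation}\label{eq:field}
\dot x=\tfrac v2+k+(1-\tfrac\varepsilon2)\bar x,\qquad
\dot v=-\tfrac v2-k-(1+\tfrac\varepsilon2)\bar x,\qquad
\dot k=-\delta^2v-\tfrac k2+(\tfrac12+\delta^2\varepsilon)\bar x.
\end{equation}

\emph{Step 3: Fluctuations.} Put $Z_t=X_{t+1}-X_t$ and $h=r/\delta$, so that $h^2\le h^2/r\le c_1\le1$. The gradients are bounded, and $\E|\mathcal R(z)|^8\le\frac34|z|^8$. The induction in Appendix~\ref{app:moments} therefore gives $\E|z_{i,t}|^8\le C\eta^8$. Together with \eqref{eq:rayleigh} and \eqref{eq:power}, this implies $\E\|Z_t\|^8\le Ch^8$.

By \eqref{eq:field}, $Y_t$ follows a linear recursion driven by $\bar x_t$ and by martingale differences. Its matrix contracts the norm $|v|+4|k|$ by the factor $1-r/4$. We can thus write $Y_t=\bar Y_t+N_t$, where $N_t$ is the response to the martingale differences and
\begin{equation}\label{eq:Y}
\|\bar Y_t\|\le C\Big[(1-\tfrac r4)^t+\sum_{\tau<t}r(1-\tfrac r4)^{t-1-\tau}|\bar x_\tau|\Big]\le C,\qquad
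\big(\E\|N_t\|^8\big)^{1/8}\le\frac{Ch}{\sqrt r}.
\end{equation}
The last bound follows from Burkholder's and Minkowski's inequalities.

\emph{Step 4: An indefinite energy.} Let $u=x+v$ and $q=k+v/2-\Lambda u$. Then \eqref{eq:field} becomes
\[
\dot x=q+\Lambda u+(1-\tfrac\varepsilon2)\bar x,\qquad \dot u=-\varepsilon\bar x,\qquad \dot q=-q-\Lambda x.
\]
Define the quadratic form $V(X)=\frac12x^2+\frac\Lambda{2\varepsilon}u^2-\frac1{2\Lambda}q^2$. Its derivative $\dot V=\langle\nabla V,\dot X\rangle$ is
\[
\dot V=(1-\tfrac\varepsilon2)x\bar x+\Lambda u(x-\bar x)+2xq+\frac{q^2}\Lambda.
\]
If $|x|\le1$, then $\dot V\ge(1-\varepsilon/2-\Lambda)x^2\ge0$. If $|x|>1$ and $V\le1/2$, then
\begin{align*}
\dot V\ge\dot V+V-\tfrac12
&=\Big[(1-\tfrac\varepsilon2)|x|-\tfrac12\Big]+\Big[\Lambda u(x-\bar x)+\frac{\Lambda u^2}{2\varepsilon}\Big]+\Big[\frac{x^2}2+2xq+\frac{q^2}{2\Lambda}\Big]\\
&\ge\frac{|x|}4-\frac{\varepsilon x^2}8,
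\end{align*}
where the third bracket is nonnegative because $\Lambda\le1/4$. The last expression is negative only if $|x|>2/\varepsilon$.

Since $q^2\le2(k+v/2)^2+2\Lambda^2u^2$ and $\varepsilon\le1/4$,
\begin{equation}\label{eq:cone}
V(X)\le\tfrac12\quad\Longrightarrow\quad\|X\|\le C(1+\|Y\|).
\end{equation}
By \eqref{eq:Y}, this gives $|x_t|\le C(1+\|N_t\|)$ whenever $V(X_t)\le1/2$. For small $\varepsilon$, the inequality $|x_t|>2/\varepsilon$ then forces $\|N_t\|\ge1$, and hence $x_t^2\le C\|N_t\|^2$. In all cases,
\begin{equation}\label{eq:Vdot}
V(X_t)\le\tfrac12\quad\Longrightarrow\quad\dot V\ge-C\|N_t\|^2.
\end{equation}

Next, the increment of $u_t$ is $\ell^{-1}(\frac1s\sum_{i\in\I_t}\Delta_{i,t}+e_t)$. Half of the devices have $\varsigma_i=\phi_t$, so $\E e_t^2\ge(\E S_t)^2\ge(\eta/10)^2$. The increment of $u_t$ thus has second moment at least $h^2/4$, and
\begin{equation}\label{eq:inject}
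\E V(Z_t)\ge(c/\varepsilon-C)h^2.
\end{equation}

\emph{Step 5: Time spent away from the origin.} Fix a smooth function $\psi$ with $0\le\psi'\le1$ that is the identity on $(-\infty,1/4]$ and constant on $[1/2,\infty)$. Put $\Phi=\psi\circ V$. There is $\iota=\iota(\varepsilon)\in(0,1]$ such that $\Phi=V$ on the ball $\|X\|\le2\iota$. By \eqref{eq:cone}, $\|\nabla^2\Phi(X)\|\le C_\varepsilon(1+\|Y\|^2)$ everywhere.

Let $\Omega_t$ be the event that $\|X_t\|>\iota$ or $\|Z_t\|>\iota$. Taylor's formula gives
\[
\Phi(X_{t+1})-\Phi(X_t)\ge\langle\nabla\Phi(X_t),Z_t\rangle+V(Z_t)-C_\varepsilon\big(1+\|Y_t\|^2+\|Z_t\|^2\big)\|Z_t\|^2\,\mathbf 1_{\Omega_t}.
\]
By \eqref{eq:Vdot} and \eqref{eq:Y}, the first term has mean at least $-Cr\,\E\|N_t\|^2\ge-Ch^2$. We now fix $\varepsilon$ so small that, by \eqref{eq:inject}, the first two terms together have mean at least $h^2$. The Cauchy--Schwarz inequality and the eighth-moment bounds yield
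\[
\E\Phi(X_{t+1})-\E\Phi(X_t)\ge h^2\Big(1-C_\varepsilon\sqrt{\Pr(\Omega_t)}\Big).
\]
Initially $(x,u,q)=(0,3/\Lambda,0)$, so $V(X_0)>1/2$ and $\Phi(X_0)$ is the maximum of $\Phi$. The sum of the left-hand sides over $t<T$ is therefore nonpositive for every $T$. By Jensen's inequality, $\frac1T\sum_{t<T}\Pr(\Omega_t)\ge C_\varepsilon^{-2}$.

On $\Omega_t$, we have $\bar x_t^2+\|Y_t\|^2+\|Z_t\|^2\ge\iota^2$. Together with \eqref{eq:Y}, this gives
\[
\iota\,C_\varepsilon^{-1}\le\|\bar x\|_T+\|Y\|_T+\|Z\|_T\le C\Big(\|\bar x\|_T+\frac1{\sqrt{rT}}+\frac{\sqrt r}\delta\Big).
\]
For small $c_1$ and large $C_1$, the last two terms contribute at most half of the left-hand side. This bounds $\|\bar x\|_T$ below, as required.

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}
\emph{Step 1: Initialization.} Suppose $\eta\le1$, and put $\epsilon=c/\sqrt{1+\eta T}$ with $c$ small. Let $f_i'(\theta)=\max(-\epsilon,\min(\theta,\epsilon))$ for all $i$, with exact gradients and $\theta_0=1/\epsilon$. Then $F\le1$. Appendix~\ref{app:moments} gives $\E|z_{i,t}|\le8\eta\epsilon$ and $\E e_t^2\le C\eta^2$. For $t<T$, it follows that
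\[
\E|\theta_t-\theta_0|\le8\eta\epsilon T+C\eta\sqrt T\le\frac1{4\epsilon}.
\]
By Markov's inequality, $f'(\theta_t)=\epsilon$ with probability at least $1/2$. Hence $\W_1\ge c\min\{1,1/(\eta T)\}$ for $\eta\le1$.

\emph{Step 2: Comparison with a flat loss.} Now let $f'(\theta)=\max(-\frac12,\min(\theta,\frac12))$ and $\theta_0=0$. Let the stochastic gradient of device $i$ be $f'(\theta)+o_{i,t}$. The offsets $o_{i,t}\in[-\frac12,\frac12]$ are independent, and their means do not depend on $t$ and sum to zero over $i$. Mark by a superscript $0$ the run in which $f'$ is replaced by zero. We couple the two runs through the same $o_{i,t}$, $\I_t$, $\phi_t$, $\rho_t$, and $W_t$. We claim that, for $1\le B\le T/2$,
\begin{equation}\label{eq:compare}
\frac1T\sum_{t<T-B}\E|\theta^0_{t+B}-\theta^0_t|\le C(1+\eta B)\sqrt{\Err}.
\end{equation}

For a fixed dither, $\mathcal C$ and $\mathcal R$ are nondecreasing and sum to the identity. Thus
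\[
|\mathcal C(z)-\mathcal C(z^0)|+|\mathcal R(z)-\mathcal R(z^0)|=|z-z^0|.
\]
We sum this identity over the rounds in which each device is active, and use $|z_{i,t}-z^0_{i,t}|\le|m_{i,t}-m^0_{i,t}|+\eta|\nabla_t|$. The memory terms telescope. With \eqref{eq:update}, \eqref{eq:rayleigh}, and $\E W_t=1$, we get
\[
\sum_{t<T}\E\big|(\theta_{t+1}-\theta_t)-(\theta^0_{t+1}-\theta^0_t)\big|\le\eta\sum_{t<T}\E|\nabla_t|\le\eta T\sqrt{\Err}.
\]
It therefore suffices to prove \eqref{eq:compare} with $D_t=\theta_{t+B}-\theta_t$ in place of $\theta^0_{t+B}-\theta^0_t$. Either both endpoints lie in $[-\frac12,\frac12]$, or one of the two gradients has magnitude $\frac12$. In both cases,
\[
|D_t|\le(1+2|D_t|)\big(|\nabla_t|+|\nabla_{t+B}|\big).
\]
Since $\E D_t^2\le C\eta^2B^2$, the Cauchy--Schwarz inequality proves the claim.

In the flat run, \eqref{eq:recursion} gives $\E(\theta^0_t+\mu^0_t)=0$. Since $0\le\E w^0_t\le8\delta\eta$, we also have
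\begin{equation}\label{eq:flat}
\E\theta^0_{t+1}=(1-\tfrac r2)\E\theta^0_t+\E w^0_t,\qquad 0\le\E\theta^0_t\le8\delta\eta\min\{t,2/r\}.
\end{equation}

\emph{Step 3: Noise.} Take $o_{i,t}=\varsigma_i/2$, with $\varsigma_i$ as in Appendix~\ref{app:osc}. Then $|z^0_{i,t}|\ge\eta/2$ and $\E S^0_t\ge\eta/4$. The sequence $(\phi_t,S^0_t,\varpi_t)$ is independent of $(W_t)$. Let $(W'_t)$ be an independent copy of $(W_t)$. Symmetrization, Khintchine's inequality, and the Cauchy--Schwarz inequality give
\[
\E|\theta^0_{t+B}-\theta^0_t|\ge c\,\E\Big(\sum_{\tau=t}^{t+B-1}(S^0_\tau)^2(W_\tau-W'_\tau)^2\Big)^{1/2}\ge c\eta\sqrt B.
\]
Choose $B=\lceil1/\eta\rceil$. If $B\le T/2$, then \eqref{eq:compare} yields $\W_1\ge c\min\{1,\eta\}$. Otherwise $\eta<1$ and $\eta T<4$, and Step 1 gives $\W_1\ge c$. This proves \eqref{eq:lb1}.

\emph{Step 4: Short horizons.} We show that $\W_1\ge c_K\delta^2$ whenever $T\le K/r$, for any fixed $K\ge1$. Keep the offsets of Step 3, so that $\E w^0_t\ge\delta\eta/2$. By \eqref{eq:flat}, $\E\theta^0_{t+1}-\E\theta^0_t\ge\delta\eta/4$ for $t\le1/(16r)$. Put $B=\lfloor T/(32K)\rfloor$. If $B=0$ or $\eta T\le1$, then \eqref{eq:lb1} gives $\W_1\ge c_K$. Otherwise, the terms with $t<B$ in \eqref{eq:compare} give
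\[
\sqrt{\Err}\ge c_K\frac{\delta\eta B}{1+\eta B}\ge c_K\delta.
\]

\emph{Step 5: Proof of \eqref{eq:lb2}.} Divide the rounds into blocks of length $B=2\lceil K/r\rceil$, where $K$ is a large absolute constant. In odd blocks, let the offsets be independent and uniform on $\{\pm\frac12\}$. In even blocks, let them be zero. In an odd block, $\E w^0_t\ge\delta\eta/2$. After $j$ rounds of an even block, $\E w^0_t\le8\delta\eta(1-r/4)^j$, because a memory is cleared with probability at least $r/4$ per round. By \eqref{eq:flat}, after $j$ rounds of a block,
\[
\E\theta^0_t\ge\frac{\delta\eta}r\big(1-(1-\tfrac r2)^j\big)\quad\text{(odd block)},\qquad
\E\theta^0_t\le C\frac{\delta\eta}r(1+rj)(1-\tfrac r4)^j\quad\text{(even block)}.
\]
For large $K$, it follows that $\E|\theta^0_{t+B}-\theta^0_t|\ge\delta\eta/(2r)$ whenever $t$ lies in the second half of a block. If $T\ge2B$, there are at least $T/6$ such indices $t<T-B$. Then \eqref{eq:compare} gives $\sqrt{\Err}\ge c\,\delta\eta/(r+\eta)$, which proves \eqref{eq:lb2}. If $T<2B$, Step 4 applies.

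\emph{Step 6: Proof of \eqref{eq:lb3}.} If $r>c_1\delta^2$, then $\eta\ge2r/\delta>2c_1\delta$, and \eqref{eq:lb1} suffices. Otherwise, we use Proposition~\ref{prop:osc} when $T\ge C_1/r$, and Step 4 when $T<C_1/r$.

\end{document}
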